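# A SINGLE-OBSERVATION PROOF OF DECISION CONSISTENCY FOR PARAMETRIC APUB

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Parametric Average Percentile Upper Bound (APUB) optimization chooses a decision from bootstrap refits of a parametric model. Its main guarantee is decision consistency under both the weighted-likelihood bootstrap and the parametric bootstrap. The existing proof establishes a separate uniform law of large numbers for each construction. We give one short proof for both. Revealing one randomly chosen observation does not change the limiting law of the fit, and the log-likelihood at that observation is a continuous test function for this law. Dominated convergence then places the limiting law on the true parameter. The argument needs no parameter net, finite cover, local supremum, or modulus of continuity of the likelihood. It proves the full theorem, omits two of its hypotheses, and lowers the constant in its regret bound.

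## 1 INTRODUCTION

A planner who fits a demand model to a small sample should allow for error in the fitted parameters. Parametric APUB does so by refitting the model under resampling and minimizing an upper-tail average of the resulting expected costs (Anonymous, 2027). As data accumulate, its recommendations should approach the best decision for the true model. This is the content of Theorem 1 of that paper, which we call the *source*.

Most of the work behind that theorem lies in the source's Propositions 1 and 2. They show that refitted costs contract to the true cost under the weighted-likelihood bootstrap (WLB) and the parametric bootstrap (PB). The obstacle is dependence: the likelihood is evaluated at a parameter computed from the same sample. The source overcomes it by controlling the likelihood at all parameters simultaneously.

**Conditioning on one observation.** We treat the dependence directly. The expected training log-likelihood is the expected log-likelihood of the fit at one randomly selected training point, so it depends only on the joint law of these two objects. A scalar law of large numbers makes them asymptotically independent, whatever the fitting rule. Expected training and population log-likelihoods therefore agree in the limit, and a good fit must concentrate on the population maximizers.

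**Gains and scope.** We prove the source's Theorem 1 together with both of its contraction propositions. We invoke no lemma of the source, no uniform law, and no consistency theorem. The source's separate results on coverage and finite-ensemble error are not treated.

## 2 RELATED WORK

**Bootstrap upper bounds in optimization.** Liu et al. (2026) introduced APUB for sample averages, using the threshold formula of Rockafellar & Uryasev (2000). The source extends it to parametric fits, including the WLB of Newton & Raftery (1994). We know of no other written proof of its theorem. Our last step, from objective error to regret, is the standard comparison that the source also uses.

**Consistency of likelihood maximizers.** One classical route proves uniform convergence of the criterion, by a parameter net or a Banach-space law of large numbers, and then uses separation of the maximum (Mourier, 1953; Jennrich, 1969; van der Vaart, 1998, Theorem 5.7). The source follows this route. The leanest alternative we know is that of Wald (1949), which covers the wrong parameters by finitely many neighborhoods and averages the likelihood's supremum over each. Chafaï & Concordet (2007) give a simplified proof of this type, and Bücher et al. (2025) extend the method to triangular arrays and random measures. Our proof constructs no such auxiliary functions.

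**Single-sample generalization bounds.** The idea of comparing a fit's law with its conditional law given one training point comes from learning theory (Zhang et al., 2018; Bu et al., 2020). The closest result is Theorem 1 of Rodríguez-Gálvez et al. (2021), which bounds the expected generalization error of a Lipschitz loss by the Wasserstein distance between these laws. Aminian et al. (2022) use the joint law averaged over the training index, as we do. Related limiting ideas appear in the mixing of Rényi (1958) and in the analysis of risk minimization through joinings by McGoff & Nobel (2016). What we add is the use of almost-everywhere weak convergence of the conditional laws to prove bootstrap consistency. It requires no Lipschitz constant, stability assumption, or information bound.

## 3 PARAMETRIC APUB WITH A COMMON SAMPLING SCHEME

The data $D_N=(\xi_1,\dots,\xi_N)$ are iid from $P=P_{\theta_0}$, a member of a family $\{P_\theta:\theta\in\Theta\}$ with densities $p_\theta$. We write $\nu g=\int g\,d\nu$ and set

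$$\ell_\theta=\log p_\theta,\qquad M(\theta)=P\ell_\theta,\qquad F=\sup_{\theta\in\Theta}|\ell_\theta|,\qquad W=1+F.$$

Let $H(x,\theta)$ be the expected cost of a decision $x\in\mathcal X$ under $P_\theta$. The minimum of $H(\cdot,\theta_0)$ is $v^\star$, and its set of minimizers is $\mathcal X^\star$.

### 3.1 BOOTSTRAP FITS

Each construction has probability weights $\lambda=(\lambda_1,\dots,\lambda_N)$ and a generating parameter $\vartheta_N$. Given $(\lambda,\vartheta_N)$, its training points $z_1,\dots,z_N$ are iid from $P_{\vartheta_N}$.

- **WLB:** $\vartheta_N=\theta_0$, $z_i=\xi_i$, and $\lambda$ is $\mathrm{Dirichlet}(1,\dots,1)$, independent of the data.
- **PB:** $\vartheta_N$ is the original fit $\widehat\theta_N$, the $z_i$ are simulated, and $\lambda_i=1/N$.

The refit $\widetilde\theta_N\in\Theta$ may use additional randomness. Its fitting gap is

$$R_N=\sup_{\theta\in\Theta}\sum_i\lambda_i\ell_\theta(z_i)-\sum_i\lambda_i\ell_{\widetilde\theta_N}(z_i).$$

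### 3.2 THE OBJECTIVE AND ITS ERROR

For $\gamma\in(0,1)$, the ideal APUB objective is

$$U_{N,\gamma}(x)=\inf_{t\in\mathbb R}\left\{t+\frac{\mathbb E\big([H(x,\widetilde\theta_N)-t]_+\mid D_N\big)}{1-\gamma}\right\}.\tag{1}$$

The finite objective $U_{N,B,\gamma}$ replaces the conditional expectation by an average over $B$ refits. Fitted-cost error is measured by

$$Z(\theta)=\sup_{x\in\mathcal X}|H(x,\theta)-H(x,\theta_0)|,\qquad a_N=\mathbb E[Z(\widetilde\theta_N)\mid D_N].\tag{2}$$

## 4 THEORY: FROM ONE OBSERVATION TO CONSISTENT DECISIONS

The argument has two propositions. The first is a scalar law of large numbers, and the second turns it into contraction. Complete proofs are in Appendix A. We assume the following.

**(C1)** $\Theta\subset\mathbb R^q$ and $\mathcal X\subset\mathbb R^d$ are nonempty and compact, and $\theta_0\in\Theta$.

**(C2)** The maximizer set $\Theta_0$ of $M$ consists of $\theta_0$ alone or of its finitely many equivalent relabelings.

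**(C3)** $H$ is continuous, and $H(\cdot,\theta)=H(\cdot,\theta_0)$ for $\theta\in\Theta_0$.

**(C4)** The fits are measurable, and $R_N\to0$ in joint probability.

**(C5)** The log-likelihood is measurable. For each $\vartheta$ in a set $V$, it is $P_\vartheta$-almost surely finite and continuous in $\theta$. Moreover:

- for WLB, $V=\{\theta_0\}$ and $PF<\infty$;
- for PB, $V$ is a neighborhood of $\Theta_0$ in $\Theta$, $C_F=\sup_{\vartheta\in V}P_\vartheta F^2<\infty$, and $\operatorname{dist}(\widehat\theta_N,\Theta_0)\to0$ in probability.

For WLB these are the source's conditions (A1)–(A5). For PB they are its conditions (A1), (A3), (A5), and (P1)–(P3), with two parts of (P2) removed. We do not assume that the expected modulus of continuity of $\ell$ vanishes uniformly over $V$. Nor do we assume that $\sup_\theta|P_\vartheta\ell_\theta-M(\theta)|\to0$ as $\vartheta$ approaches $\Theta_0$.

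To take expectations safely, we replace exceptional runs by the truth. Define a random probability measure $\Pi_N$ and a parameter $T_N$ by

$$(\Pi_Ng,\;T_N)=\begin{cases}\big(\sum_i\lambda_ig(z_i),\;\widetilde\theta_N\big)&\text{if }\vartheta_N\in V\text{ and }R_N\le1,\\[2pt](Pg,\;\theta_0)&\text{otherwise.}\end{cases}\tag{3}$$

Their sampling error and fitting error are

$$\beta_N=\sup_{|g|\le W}\mathbb E|\Pi_Ng-Pg|,\qquad \rho_N=\mathbb E\big[\Pi_N\ell_{\theta_0}-\Pi_N\ell_{T_N}\big]_+,\tag{4}$$

where $g$ ranges over deterministic measurable functions.

**Proposition 1** (Scalar law for both constructions). *Under (C1)–(C5), the quantities $\beta_N$, $\rho_N$, and $\mathbb P(T_N\ne\widetilde\theta_N)$ tend to zero.*

The supremum defining $\beta_N$ is outside the expectation. Only one function is averaged at a time, so truncation and a variance bound suffice.

**Proposition 2** (Contraction from one observation). *Let $\Theta\subset\mathbb R^q$ be compact. Let $\ell$ be jointly measurable and continuous in $\theta$, with $PF<\infty$, and let $\theta_0$ maximize $M$. Let $\Pi_N$ be any random probability measures and $T_N$ any random points of $\Theta$ for which $\beta_N\to0$ and $\rho_N\to0$. Then $\mathbb EZ(T_N)\to0$ for every continuous $Z\ge0$ that vanishes on the maximizers of $M$.*

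This proposition does not depend on how the sample was generated. Its conclusion is already the convergence in mean that the APUB objective requires.

**Theorem 1** (Decision consistency). *Assume (C1)–(C5) for either construction, and fix $\gamma\in(0,1)$. Then $a_N\to0$ in mean, hence in probability, and*

$$-a_N\le U_{N,\gamma}(x)-H(x,\theta_0)\le\frac{a_N}{1-\gamma}\qquad\text{for all }x\in\mathcal X.\tag{5}$$

*Let $\varepsilon_{N,B}\ge\sup_x|U_{N,B,\gamma}(x)-U_{N,\gamma}(x)|$, and let a measurable $\widehat x\in\mathcal X$ satisfy $U_{N,B,\gamma}(\widehat x)\le\inf_xU_{N,B,\gamma}(x)+\delta$. Then*

$$H(\widehat x,\theta_0)-v^\star\le\frac{2-\gamma}{1-\gamma}\,a_N+2\varepsilon_{N,B}+\delta.\tag{6}$$

*When $\varepsilon_{N,B}$ and $\delta$ tend to zero in probability, so does $\operatorname{dist}(\widehat x,\mathcal X^\star)$.*

Inequality (5) implies the source's uniform bound $a_N/(1-\gamma)$. Inequality (6) implies its regret bound, which has $2$ in place of $2-\gamma$. Every assertion of the source's Theorem 1 therefore follows.

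## 5 COMPARISON OF PROOFS

The table lists the steps needed to reach $a_N\to0$. The middle column describes Wald's method at its most economical, applied to both constructions at once through our Proposition 1.

| Step | Source | Wald's method | This proof |
|---|---|---|---|
| Scalar sampling argument | two | one | one |
| Auxiliary functions built from the likelihood | moduli of continuity | local suprema | none |
| Limit in a neighborhood radius | twice | once | none |
| Simultaneous control over a finite net or cover | twice | once | none |
| Passage from parameter distance to mean cost error | twice | once | none |
| Conditional law and subsequence | none | none | one of each |

A tight adaptation of Wald's proof would also be short. Our gain over it is structural: four steps are replaced by conditioning once and passing to a subsequence.

Compactness is still needed. Proposition 2 uses it to select a weakly convergent subsequence and to verify weak convergence from moments. Neither fact involves sampling. Continuity of the likelihood is used there at one fixed observation, after the rest of the sample has been integrated out. This is why no approximation error has to be averaged over the bootstrap sample.

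## 6 CONCLUSION

Decision consistency of parametric APUB follows from the asymptotic independence of the refit and one training point. WLB and PB differ only in the verification of a scalar law. Their different moment conditions both serve to make the envelope uniformly integrable. Like the source's theorem, the result gives no convergence rate for $a_N$.

## AI USE STATEMENT

An AI model produced the proof and the text. The proof has not been formally verified.

## A CONVENTIONS AND PROOFS

### A.1 STANDARD FACTS AND NULL SETS

Besides basic integration theory, we use three facts about a compact set $\Theta\subset\mathbb R^q$.

1. **Conditional laws.** For a random point $T\in\Theta$ and any random element $\zeta$, there is a probability kernel $z\mapsto K^z$ such that $\mathbb Eh(T,\zeta)=\mathbb E\int h(\theta,\zeta)K^\zeta(d\theta)$ whenever $h$ is measurable and $h(T,\zeta)$ is integrable (Kallenberg, 2002, Theorems 6.3 and 6.4).
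2. **Selection.** Every sequence of probability measures on $\Theta$ has a subsequence converging weakly to a probability measure on $\Theta$ (Billingsley, 1999, Theorem 5.1).
3. **Moments.** Polynomials are uniformly dense in $C(\Theta)$, by Weierstrass's theorem. Hence probability measures $\nu_N$ on $\Theta$ converge weakly to a probability measure $\nu$ if $\nu_Nf\to\nu f$ for every monomial $f$.

We may assume that $\ell_\theta(z)$ is finite and continuous in $\theta$ for every $z$. To arrange this, fix a countable dense subset of $\Theta$. The set of $z$ for which $\ell_\cdot(z)$ is finite and uniformly continuous on that subset is measurable. For such $z$ use the continuous extension, and for other $z$ use zero. The result is jointly measurable and has a measurable envelope. For each $\vartheta\in V$, it agrees with the original function at all $\theta$, $P_\vartheta$-almost surely. For PB we also replace $V$ by its interior in $\Theta$, so that $V$ is Borel.

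### A.2 PROOF OF PROPOSITION 1

*Proof.* The first case of (3) has probability tending to one, so $\mathbb P(T_N\ne\widetilde\theta_N)\to0$. Also $\rho_N\le\mathbb E\min(R_N,1)\to0$. It remains to bound $\beta_N$.

Since densities integrate to one, the identity of Scheffé (1947) gives

$$\tau(\vartheta):=\int|p_\vartheta-p_{\theta_0}|=2\int[p_{\theta_0}-p_\vartheta]_+=2P\big[1-e^{\ell_\vartheta-\ell_{\theta_0}}\big]_+.$$

The function $\tau$ is at most $2$, is continuous by dominated convergence, and vanishes on $\Theta_0$. Thus $\mathbb E\tau(\vartheta_N)\to0$.

Put $u(c)=\sup_{\vartheta\in V}P_\vartheta[W-c]_+$. Then $u(c)\to0$ as $c\to\infty$. For WLB this holds because $PW<\infty$. For PB it follows from $[W-c]_+\le W^2/c$.

Given $|g|\le W$, clip $g$ to $[-c,c]$ to obtain $g_c$, so that $|g-g_c|\le[W-c]_+$. Condition on $(\lambda,\vartheta_N)$ with $\vartheta_N\in V$. The sum $\sum_i\lambda_ig_c(z_i)$ has variance at most $c^2\sum_i\lambda_i^2$, and its mean is within $c\,\tau(\vartheta_N)$ of $Pg_c$. Undoing the clipping costs at most $u(c)$ in mean for this sum and at most $u(c)$ for $Pg_c$.

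Now $\mathbb E\sum_i\lambda_i^2$ equals $2/(N+1)$ for WLB and $1/N$ for PB, and the second case of (3) contributes no error. Hence

$$\beta_N\le c\sqrt{2/N}+c\,\mathbb E\tau(\vartheta_N)+2u(c).$$

Let $N\to\infty$ and then $c\to\infty$. □

### A.3 PROOF OF PROPOSITION 2

*Proof.* Consider $N$ large enough that $\beta_N<\infty$. Then $\mathbb E\Pi_NW\le PW+\beta_N$, so all integrals below are finite.

**Step 1: reveal one observation.** Given $(\Pi_N,T_N)$, draw $\zeta_N$ from $\Pi_N$. Let $\mu_N$ be the law of $T_N$, and let $K_N^z$ be its conditional law given $\zeta_N=z$. For measurable $h$ with $|h(\theta,z)|\le W(z)$, put $\bar h(z)=\int h(\theta,z)K_N^z(d\theta)$. Then

$$\mathbb E\,\Pi_Nh(T_N,\cdot)=\mathbb Eh(T_N,\zeta_N)=\mathbb E\bar h(\zeta_N)=\mathbb E\,\Pi_N\bar h.$$

The function $\bar h$ is deterministic and $|\bar h|\le W$. The definition of $\beta_N$ therefore gives

$$\big|\mathbb E\,\Pi_Nh(T_N,\cdot)-P\bar h\big|\le\beta_N.\tag{7}$$

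**Step 2: the observation does not change the limiting law.** Take a measurable $f:\Theta\to[-1,1]$, and let $s(z)$ be the sign of $K_N^zf-\mu_Nf$. Applying (7) to $h(\theta,z)=f(\theta)s(z)$ yields

$$\int|K_N^zf-\mu_Nf|\,P(dz)=P\bar h-(\mu_Nf)(Ps)\le\beta_N+\mathbb E\big[f(T_N)(\Pi_Ns-Ps)\big]\le2\beta_N.\tag{8}$$

Pass to a subsequence along which $\mu_NZ$ tends to the limit superior of the full sequence, $\mu_N$ converges weakly to some $\mu$, and $\sum_N\beta_N<\infty$. For each monomial $f$, rescaling and summing (8) shows that $\sum_N|K_N^zf-\mu_Nf|$ is finite for $P$-almost every $z$. Thus $K_N^zf\to\mu f$ for such $z$. There are countably many monomials, so

$$K_N^z\Rightarrow\mu\qquad\text{for }P\text{-almost every }z.\tag{9}$$

**Step 3: use the likelihood as a test function.** Apply (7) to $h(\theta,z)=\ell_\theta(z)$, and then use (4):

$$\iint\ell_\theta(z)\,K_N^z(d\theta)\,P(dz)\ge\mathbb E\,\Pi_N\ell_{T_N}-\beta_N\ge M(\theta_0)-\rho_N-2\beta_N.$$

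By (9) and continuity in $\theta$, the inner integral tends to $\int\ell_\theta(z)\,\mu(d\theta)$ for almost every $z$. Its absolute value is at most $F(z)$. Dominated convergence and Fubini's theorem give $\mu M\ge M(\theta_0)=\max M$. Hence $\mu$ is carried by the maximizers of $M$, and

$$\limsup_N\mathbb EZ(T_N)=\mu Z=0.\qquad\square$$

### A.4 PROOF OF THEOREM 1

*Proof.* **Step 1: contraction.** By (C1) and (C3), the function $Z$ in (2) is continuous, bounded, and zero on $\Theta_0$. Propositions 1 and 2 give

$$\mathbb Ea_N=\mathbb EZ(\widetilde\theta_N)\le\mathbb EZ(T_N)+(\max Z)\,\mathbb P(T_N\ne\widetilde\theta_N)\longrightarrow0.$$

**Step 2: the objective.** Choosing $t=H(x,\theta_0)$ in (1) proves the upper bound in (5). For the lower bound, the inequality $[y]_+/(1-\gamma)\ge y$ gives

$$U_{N,\gamma}(x)\ge\mathbb E[H(x,\widetilde\theta_N)\mid D_N]\ge H(x,\theta_0)-a_N.$$

**Step 3: the decision.** Take $x^\star\in\mathcal X^\star$, which is nonempty by compactness and continuity. By (5) and the definitions of $\varepsilon_{N,B}$ and $\widehat x$,

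$$H(\widehat x,\theta_0)-a_N\le U_{N,\gamma}(\widehat x)\le U_{N,\gamma}(x^\star)+2\varepsilon_{N,B}+\delta\le v^\star+\frac{a_N}{1-\gamma}+2\varepsilon_{N,B}+\delta.$$

This is (6). Finally, fix $\eta>0$. If the compact set $\{x\in\mathcal X:\operatorname{dist}(x,\mathcal X^\star)\ge\eta\}$ is nonempty, then $H(\cdot,\theta_0)-v^\star$ has a positive minimum on it. When the right side of (6) tends to zero in probability, the probability that $\widehat x$ lies in this set therefore tends to zero. □
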